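\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fu}{\mathfrak{u}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\AP}{\operatorname{AP}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\SBM}{\operatorname{SBM}}
\newcommand{\Lcan}{\mathcal{L}^{\operatorname{C}}}
\newcommand{\Lcs}{\mathcal{L}^{\operatorname{CS}}}
\newcommand{\Lml}{\mathcal{L}^{\operatorname{ML}}}
\newcommand{\Lres}{\mathcal{L}^{\operatorname{ML}}_R}
\newcommand{\Lsgm}{\mathcal{L}^{\operatorname{SGM}}}
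\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{On the Inconsistency of Vertex Nomination via Seeded Graph Matching:
A Sharp Threshold When Half of the Vertices Are Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood maximization vertex nomination scheme ranks the unlabeled vertices of a stochastic block model graph after matching the graph to a log-odds template with the seeded graph matching (SGM) algorithm. Lyzinski, Levin, Fishkind and Priebe proved that $\omega(\log n)$ seeds per block make this scheme consistent when the matching problem is solved exactly. In this paper, we determine how many seeds are needed when the matching is computed by SGM: in the worst case, half of the vertices. For every $\rho<1/2$, we give a fixed two-block model, satisfying all of their assumptions, in which the average precision tends to zero with $\rho n$ seeds while the optimal precision tends to one. We find the exact critical seed fraction in two-block models. Below it, random restarts and convex initialization do not help, and the Metropolis-based canonical sampling scheme fails as well. Conversely, under their assumptions, any seed fraction above $1/2$ removes every spurious stationary point of the relaxed problem, and SGM reaches the true labeling at a geometric rate from any start. The threshold $1/2$ persists in sparse graphs of growing degree and when the model parameters are estimated.
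\end{abstract}

\section{Introduction and Background}
\label{S:intro}

In many networks a single community matters to the analyst, and only a few of its members are known. Given the community labels of some {\it seed} vertices, the {\it vertex nomination} task is to rank the other vertices so that the members of this community come first. \citet{fishkind2015} identified the optimal ranking in the stochastic block model. Since it is impractical beyond a few tens of vertices, they also proposed a likelihood maximization scheme. This scheme writes the likelihood as a seeded graph matching objective and optimizes it with the SGM algorithm \citep{sgm}, a Frank--Wolfe method on an indefinite relaxation.

\citet{llfp} proved that the likelihood maximization scheme is consistent with $\omega(\log n)$ seeds per block. They define the scheme through SGM, but their proof concerns the global maximizer of the likelihood, which SGM is not guaranteed to find. It is natural to ask whether the theorem extends to the scheme as it is computed, perhaps at the price of more seeds. One might expect the price to be small. The edges between seeds and nonseeds already determine the labeling through one linear assignment problem, and every SGM iteration includes the objective of that problem as a summand \citep{lfp2014}.

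In this paper, we show that the price is $(1/2+o(1))n$ seeds. We compute the critical seed fraction in two-block models, below which the average precision tends to $0$ and above which it tends to $1$ (Theorem~\ref{thm:two}). We deduce that every seed fraction below $1/2$ is insufficient in some fixed model, even among models with equal block sizes (Theorem~\ref{thm:half}). The usual alternative starting points fall into the same trap (Theorem~\ref{thm:starts}), as does the canonical sampling scheme of \citet{yoder} (Theorem~\ref{thm:mcmc}). We then prove that every seed fraction above $1/2$ is sufficient, for any fixed number of blocks and growing degree (Theorem~\ref{thm:above}) and in the full generality of \citet{llfp} (Theorem~\ref{thm:exact}). Lastly, we treat estimated parameters (Section~\ref{S:unknown}) and give two simple repairs (Section~\ref{S:disc}).

\medskip
\noindent{\bf Notation:}
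We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$, $\ip{X}{Y}=\tr(X^\top Y)$, and $\one$ for the all-ones vector. The set of $r\times r$ permutation matrices is $\Pi_r$, and $\|\cdot\|$ is the entrywise $\ell_1$ norm. We let $\KL(p,q)$ be the Kullback--Leibler divergence of Bernoulli$(p)$ from Bernoulli$(q)$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

\subsection{Background}

We write $G\sim\SBM(K,\vec n,b,\Lambda)$ if the vertex set $V=[n]$ is divided by $b:V\to[K]$ into blocks of sizes $n_1,\dots,n_K$, and distinct vertices $v,w$ are adjacent independently with probability $\Lambda_{b(v),b(w)}$. Here $K\ge2$ and $\Lambda\in(0,1)^{K\times K}$ is symmetric. Let $A$ be the adjacency matrix and let $\Theta=\logit\Lambda$, entrywise. The labels are observed on a uniformly random set $S$ of $m$ seeds, of which $m_k$ lie in block $k$. The nonseeds form the set $U=U_1\cup\dots\cup U_K$, with $|U_k|=\fu_k\ge1$ and $|U|=\fu$. Block $1$ is the block of interest.

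A nomination scheme $\mathcal L$ orders $U$. Its {\it average precision} is
\[
\AP(\mathcal L)=\frac1{\fu_1}\sum_{i=1}^{\fu_1}\frac{|\{j\le i:\mathcal L^{-1}(j)\in U_1\}|}{i}.
\]
The canonical scheme $\Lcan$ ranks by the posterior probability of lying in $U_1$, and it maximizes $\e\AP$ \citep{fishkind2015,yoder}. A scheme is {\it consistent} if $\e\AP(\Lcan)-\e\AP(\mathcal L)\to0$.

Let $\cB$ be the set of labelings that agree with $b$ on $S$ and have the correct block sizes. We reserve $\Lml$ for the scheme built on an exact maximizer of the likelihood over $\cB$. The restricted-focus scheme $\Lres$ is built on an exact maximizer of the likelihood of the edges between $S$ and $U$. Put
\[
\alpha=\min_{k\ne\ell}|\Lambda_{k,k}-\Lambda_{k,\ell}|,\qquad
\beta=\min_{k\ne\ell}|\Theta_{k,k}-\Theta_{k,\ell}|,\qquad
c=\max_{k,\ell}\Theta_{k,\ell}-\min_{k,\ell}\Theta_{k,\ell},
\]
and let $\gamma$ and $\kappa$ be the smallest gaps between distinct entries of $\Lambda$ and of $\Theta$, respectively.

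\begin{theorem}[\citealp{llfp}, Theorem 6]
\label{thm:source}
Suppose that (i) $K=o(\sqrt n)$; (ii) $\alpha>0$; (iii) $\fu_k=\omega(\sqrt n)$ and $m_k=\omega(\log\fu_k)$ for all $k$; and (iv) $c^2/(\alpha\beta\kappa\gamma)$ is bounded. Then $\e\AP(\Lml)\to1$.
\end{theorem}

The guarantees that we know of for SGM and its unseeded predecessor \citep{faq} concern pairs of correlated graphs. \citet{relax} showed that the global optimum of the indefinite relaxation is the true alignment, and recommended starting from the optimum of a convex relaxation. \citet{soft} proved convergence in two steps from a start that is sufficiently correlated with the truth.

Local optimization in block models has mostly been analyzed for symmetric models without seeds. With two equal blocks, a local search from a random bisection succeeds \citep{louvain}. With three or more equal blocks, \citet{ogp} proved an overlap gap for modularity, which traps a badly started Markov chain but disappears when the part sizes are held equal. \citet{coja} found bad local optima at bounded degree. Closest in spirit to our examples, \citet{zmn} observed numerically that belief propagation with unequal groups can reach fixed points with permuted labels. Natural algorithms are also known to fail on easy instances of Gaussian mixtures \citep{jin} and planted cliques \citep{cmz}. The question here is how much supervision removes such failures, and we are not aware of an earlier sharp answer to it.

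\section{Graph Matching and the SGM Algorithm}
\label{S:sgm}

Define the {\it template} $B$ by $B_{i,j}=\Theta_{b(i),b(j)}$. Up to the order of its nonseed vertices, which will play no role, it is determined by the seed labels and the model parameters. Partition $A$ and $B$ into seed and nonseed parts. Maximizing the likelihood over $\cB$ is equivalent to maximizing
\[
f(P)=\tfrac12\tr\big(A^{(2,2)}PB^{(2,2)}P^\top\big)+\tr\big(A^{(2,1)}B^{(1,2)}P^\top\big)
\]
over $P\in\Pi_\fu$, where $f$ equals the log-likelihood up to an additive constant. SGM relaxes $P$ to be doubly stochastic.

\begin{definition}[\citealp{sgm}]
\label{def:sgm}
The SGM algorithm with $T\ge1$ iterations starts at the barycenter $P_0=\one\one^\top/\fu$. For $t=0,\dots,T-1$, it proceeds as follows.
\begin{itemize}
\item[i.] Choose $Q_t\in\Pi_\fu$ to maximize $\ip{\nabla f(P_t)}{Q_t}$.
\item[ii.] If $\ip{\nabla f(P_t)}{Q_t-P_t}=0$, then $P_t$ is stationary and $P_{t+1}=P_t$. Otherwise, $P_{t+1}$ maximizes $f$ on the segment from $P_t$ to $Q_t$.
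\end{itemize}
The output is a matrix $\widehat Q\in\Pi_\fu$ maximizing $\ip{P_T}{\widehat Q}$.
\end{definition}
\noindent Unless stated otherwise, we break ties in step i uniformly at random.

The function $f$ depends on $P$ only through the $\fu\times K$ matrix $X=X(P)$, where $X_{v,k}$ is the mass that row $v$ of $P$ puts on block $k$ of the template. We identify labelings in $\cB$ with zero-one matrices $X$, and write $Z$ for the matrix of $b$. Then $X$ ranges over the convex hull $\cX$ of $\cB$. If $\widetilde X$ denotes $X$ with the label indicators of the seeds appended as extra rows, then, up to an additive constant,
\begin{equation}
\label{eq:fX}
f(X)=\tfrac12\tr(\widetilde X^\top A\widetilde X\Theta),\qquad
\nabla f(X)_{v,k}=(A\widetilde X\Theta)_{v,k}\quad(v\in U).
\end{equation}
We put $X_t=X(P_t)$ and $Y_t=X(Q_t)$. The {\it confusion matrix} and the {\it overlap} of $X$ are
\[
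R(X)=\frac1\fu Z^\top X,\qquad z(X)=\frac1{\fu_1}\sum_{v\in U_1}X_{v,1}.
\]

\subsection{The $\Lsgm$ Vertex Nomination Scheme}

The scheme $\Lsgm$ is the one defined in Section~2.1 of \citet{llfp}. It runs SGM, lists first the vertices that $\widehat Q$ assigns to block $1$, and then lists the rest. Each of the two groups is ordered by averaged log-likelihood ratios, but our results hold for any ordering within the groups. Indeed, if a fraction $z$ of the first $\fu_1$ entries of a list lie in $U_1$, then moving these entries to the front, or to the back, of the first $\fu_1$ positions shows that
\begin{equation}
\label{eq:ap}
\AP\le z\log\frac ez,\qquad 1-\AP\le(1-z)\log\frac e{1-z}.
\end{equation}

\subsection{The $\Lcs$ Vertex Nomination Scheme}

The canonical sampling scheme $\Lcs$ of \citet{yoder} approximates $\Lcan$ with a Metropolis chain started uniformly on $\cB$. Each step proposes to exchange the labels of a uniformly random pair of differently labeled nonseeds, and accepts with probability equal to the minimum of $1$ and the likelihood ratio. Vertices are ranked by how often they carry label $1$ after a burn-in period.

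\section{Inconsistency of $\Lsgm$ with Fewer Than $n/2$ Seeds}
\label{S:below}

In this section and the next, the model parameters are known. All proofs are given in the Appendix. We first fix an asymptotic regime.

\begin{definition}
\label{def:standard}
A sequence of block models is {\em standard}, with seed fraction $\rho\in[0,1)$, if
\begin{itemize}
\item[i.] $K$ is fixed and $n_k=\pi_kn+O(1)$ for a fixed positive probability vector $\pi$;
\item[ii.] $\Lambda=\nu_n\Lambda^0$ for a fixed $\Lambda^0\in(0,1)^{K\times K}$ with distinct rows;
\item[iii.] $d:=n\nu_n\to\infty$, and either $\nu_n=1$ (the dense case) or $\nu_n\to0$ (the sparse case);
\item[iv.] $m/n\to\rho$.
\end{itemize}
We put $\Theta^0=\logit\Lambda^0$ in the dense case and $\Theta^0=\log\Lambda^0$ in the sparse case.
\end{definition}

For $K=2$, let $\delta_j=\Lambda^0_{1,j}-\Lambda^0_{2,j}$ and $y_j=\Theta^0_{1,j}-\Theta^0_{2,j}$, and define
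\begin{equation}
\label{eq:rhostar}
a=\sum_j\pi_j\delta_jy_j,\qquad
h=-\Big(\sum_j\pi_j\delta_j\Big)\Big(\sum_j\pi_jy_j\Big),\qquad
\rho^*=\frac{h_+}{a+h_+}.
\end{equation}
Since $\delta_j$ and $y_j$ have the same sign, $a>0$.

\begin{theorem}
\label{thm:two}
Consider a standard sequence with $K=2$ and $\pi_1\le1/2$, and let $1\le T\le d^{1/4}$. Then
\[
\lim_{n\to\infty}\e\AP(\Lsgm)=
\begin{cases}0&\text{if }\rho<\rho^*,\\ 1&\text{if }\rho>\rho^*.\end{cases}
\]
\end{theorem}

Below the threshold, $\Lsgm$ is thus worse than a random list, whose average precision tends to $\pi_1$. The threshold is positive exactly when one block has the larger mean degree and the smaller mean log-odds. At the barycenter, the edges among the nonseeds enter the gradient only through the degrees, and they push vertices of high degree toward the label of high mean log-odds. If this is the wrong label and the seeds do not outweigh it, the first step mislabels almost the whole block of interest. Its vertices then hold one another in place.

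\begin{remark}
\emph{Extreme parameters are not needed. Take $\pi_1=0.1$, $\Lambda_{1,1}=0.5$, $\Lambda_{2,2}=0.01$ and $\Lambda_{1,2}=0.001$. The block of interest can be read off from the degrees, yet $a\approx0.3634$, $h\approx0.0581$ and $\rho^*\approx0.138$.}
\end{remark}

We next show that the threshold comes arbitrarily close to $1/2$, and that unequal block sizes are not essential.

\begin{theorem}
\label{thm:half}
For $K=2$ and given $\pi_1\le1/2$, the supremum of $\rho^*$ over dense models is $(1-2\pi_1)/(2-2\pi_1)$. Moreover, for every $\rho<1/2$ there are a dense standard sequence with two blocks, and another with three blocks and $\pi=(\frac13,\frac13,\frac13)$, that have seed fraction $\rho$, satisfy the assumptions of Theorem~\ref{thm:source}, and have
\[
\e\AP(\Lsgm)\to0\qquad\text{for all }1\le T\le n^{1/4},
\]
while $\e\AP(\Lml)$, $\e\AP(\Lres)$ and $\e\AP(\Lcan)$ tend to $1$. In particular, $\Lsgm$ is not consistent.
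\end{theorem}

The upper limit on $T$ is used only to control the final rounding of $P_T$, and in practice $T$ is a constant (\citealp{sgm}, use $20$). The next theorem shows that the iterates remain trapped forever, from a large set of starting points.

\begin{theorem}
\label{thm:starts}
In the setting of Theorem~\ref{thm:two}, let $\rho<\rho^*$ and fix $z_0$ with
\[
\pi_1<z_0<z^*:=1-\pi_2\,\frac{1-\rho^*}{1-\rho}.
\]
Then w.h.p., $\sup_{t\ge1}z(X_t)=o(1)$, uniformly over all starting points with $z(X_0)\le z_0$ and all ways of breaking ties. W.h.p., these starting points include every convex combination of
\begin{itemize}
\item[i.] the barycenter;
\item[ii.] $e^{o(n)}$ independent uniformly random permutation matrices; and
\item[iii.] the doubly stochastic minimizers of $\|A(I_m\oplus P)-(I_m\oplus P)B\|_F^2$.
\end{itemize}
\end{theorem}

The obstruction lies in the likelihood itself, since uninformed labelings belong to the wrong basin. It therefore also affects sampling, which involves no relaxation.

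\begin{theorem}
\label{thm:mcmc}
In the setting of Theorem~\ref{thm:two}, let $\rho<\rho^*$. If $\Lcs$ uses $\omega(n)$ burn-in steps and $e^{o(n)}$ steps in total, then $\e\AP(\Lcs)\to0$.
\end{theorem}

\section{Consistency of $\Lsgm$ with More Than $n/2$ Seeds}
\label{S:above}

We now show that the constant $1/2$ in Theorem~\ref{thm:half} cannot be increased by any choice of $K$, $\pi$ and $\Lambda^0$.

\begin{theorem}
\label{thm:above}
Consider any standard sequence with $\rho>1/2$, and let $T\to\infty$ with $T\le d^{1/4}$. Then $\e\AP(\Lsgm)\to1$, and $\Lsgm$ is consistent.
\end{theorem}

Theorem~\ref{thm:source} also allows growing $K$, blocks of very different sizes, and $\Lambda$ varying with $n$. To cover these cases, we give a finite-sample result, conditional on the seed set. For $X\in\cX$, define
\begin{equation}
\label{eq:D}
D(X)=\sum_{v\in U}\sum_{k}X_{v,k}\sum_jm_j\KL(\Lambda_{b(v),j},\Lambda_{k,j}),
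\qquad
\Delta=\min_{X\in\cB\setminus\{Z\}}\frac{D(X)}{\err(X)},
\end{equation}
where $\err(X)$ is the number of vertices that $X$ mislabels. Thus $D(X)$ is the expected evidence that the seeds provide against $X$, and $\Delta$ is the least such evidence per mislabeled vertex.

\begin{theorem}
\label{thm:exact}
Let $G\sim\SBM(K,\vec n,b,\Lambda)$ and $\varepsilon\in(0,1)$, and assume that
\begin{itemize}
\item[i.] $\fu_k\le(1-\varepsilon)m_k$ for all $k\in[K]$;
\item[ii.] $\Delta\ge1200\,\varepsilon^{-2}(2+c)\log n$.
\end{itemize}
Then with probability $1-O(n^{-3})$ the following hold. The only stationary point of $f$ on $\cX$ is $Z$. From every starting point, and however ties are broken,
\[
D(X_{t+1})\le\Big(1-\frac{\varepsilon^2}{40(2+c)}\Big)D(X_t)\qquad\text{for all }t\ge0,
\]
and $X_T=Z$ for all $T>\lceil80\,\varepsilon^{-2}(2+c)\log n\rceil$. For such $T$, $\AP(\Lsgm)=1$.

For fixed $\varepsilon$, the assumptions of Theorem~\ref{thm:source} imply assumption ii for large $n$.
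\end{theorem}

The proof shows where the constant comes from. Up to lower-order terms, the linear assignment step multiplies $D$ by at most $\max_k\fu_k/m_k$, however wrong the current iterate is. Contraction arguments for iterative community detection ordinarily require a warm start \citep[e.g.,][]{zz}. A majority of seeds makes the contraction global.

\section{The Threshold When the Model Parameters Are Unknown}
\label{S:unknown}

When the parameters are unknown, \citet{llfp} build the template from the edge densities $\widehat\Lambda$ among the seeds and from the block sizes $\hat n_k=m_kn/m$, which we round to integers summing to $n$. For fixed $\Lambda$ and exact maximization, they prove consistency when $m_k=\omega(n^{2/3}\log n)$. For the computed scheme, the threshold is again $n/2$.

\begin{theorem}
\label{thm:plugin}
Suppose that the template is estimated in this way, that $m^2\nu_n\to\infty$, and that $T\le\min(d,m)^{1/4}$. Then the limits of $\e\AP(\Lsgm)$ in Theorems~\ref{thm:two}, \ref{thm:half} and~\ref{thm:above} are unchanged.
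\end{theorem}

\section{Discussion and Future Work}
\label{S:disc}

Exact likelihood maximization needs $\omega(\log n)$ seeds per block, whereas its standard implementation needs half of the vertices in the worst case. Our lower bounds concern particular algorithms. The models involved are computationally easy, and small changes to SGM suffice to handle them.

\begin{proposition}
\label{prop:repair}
\begin{itemize}
\item[i.] If $\Delta\ge1200(2+c)\log n$, then with probability $1-O(n^{-3})$ the labeling $b$ is the unique maximizer of both the full and the restricted-focus likelihood, and SGM started at a restricted-focus solution returns $b$.
\item[ii.] In a standard sequence with $\rho>0$ and $1\le T\le d^{1/4}$, replacing $\Theta$ by $\Lambda$ in the template gives $\e\AP(\Lsgm)\to1$.
\end{itemize}
\end{proposition}

Part i is close to the consistency theorems of \citet{llfp}, and it suggests using $\Lres$ as the default initialization. Part ii shows that least squares, although it is not the likelihood, gives the better search direction at the barycenter.

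Several questions remain. We have not treated the critical cases $\rho=\rho^*$ and $\rho=1/2$, or graphs of bounded degree. For $K\ge3$ we know the worst-case threshold, and Lemma~\ref{lem:trap} gives a checkable sufficient condition for failure in a given model, but we do not have a formula like \eqref{eq:rhostar}.

\appendix
\section{Proof Details}

\subsection{Reduction to the Confusion Matrix}

Throughout this subsection the sequence is standard. To treat known and estimated parameters together, let the template have $\hat\fu_k$ nonseed vertices in block $k$, and let $\widehat\Theta$ be its matrix of weights. Then $\cX$ consists of the nonnegative matrices with row sums $1$ and column sums $\hat\fu_k$. Adding a constant to all entries of $\widehat\Theta$ adds a constant to $f$ on $\cX$. After subtracting $\log\nu_n$, we may therefore assume that $\widehat\Theta\to\Theta^0$ in probability. Put
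\[
\epsilon_n=d^{-1/2}+\max_k\big(|\fu_k/\fu-\pi_k|+|\hat\fu_k/\fu-\pi_k|\big).
\]
With known parameters, $\epsilon_n=O_P(d^{-1/2})$. Estimated parameters are handled in the proof of Theorem~\ref{thm:plugin}. We work on events of high probability on which $\epsilon_n\to0$ and $\widehat\Theta\to\Theta^0$, and all error terms are uniform over $\cX$. The three lemmas below use no relation between $\Lambda^0$ and $\Theta^0$.

Let $I_\pi=\diag(\pi)$, and for a $K\times K$ matrix $R$ define
\[
\Phi_n(R)=\Lambda^0\,\frac{\diag(m_1,\dots,m_K)+\fu R}{n}\,\widehat\Theta,
\qquad
\Phi(R)=\Lambda^0\big(\rho I_\pi+(1-\rho)R\big)\Theta^0 .
\]
Then $\Phi_n\to\Phi$ uniformly on bounded sets. The first lemma is the usual cut-norm estimate \citep[cf.][]{gv}.

\begin{lemma}
\label{lem:grad}
W.h.p., $G$ has $O(nd)$ edges and, for all $X,Y,Y'\in\cX$,
\begin{gather}
\sum_{v\in U}\sum_k\big|\nabla f(X)_{v,k}-d\,\Phi_n(R(X))_{b(v),k}\big|=O(n\sqrt d),\label{eq:l1}\\
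\frac{\ip{\nabla f(X)}{Y-Y'}}{d\fu}=\ip{\Phi_n(R(X))}{R(Y)-R(Y')}+O(d^{-1/2}).\label{eq:dir}
\end{gather}
\end{lemma}

\begin{proof}
Let $\bar A_{v,w}=\Lambda_{b(v),b(w)}$ for all $v,w\in V$. For $s,s'\in\{\pm1\}^n$, the diagonal contributes at most $d$ to $s^\top(A-\bar A)s'$. The rest is a sum of independent centered terms, bounded by $2$ and of total variance at most $2nd$. By Bernstein's inequality, this sum exceeds $\sqrt{12n^2d}+4n$ with probability at most $e^{-3n}$. A union bound over the $4^n$ pairs $s,s'$ gives, w.h.p., $\|(A-\bar A)x\|=O(n\sqrt d)$ for all $x\in[-1,1]^n$.

Taking $x=\one$ bounds the number of edges. The columns of $\widetilde X\widehat\Theta$ have bounded entries, and $(\bar A\widetilde X\widehat\Theta)_{v,k}=d\,\Phi_n(R(X))_{b(v),k}$. Hence \eqref{eq:fX} gives \eqref{eq:l1}, and \eqref{eq:dir} follows by summation.
\end{proof}

Let $\cR$ be the polytope of nonnegative $K\times K$ matrices with row and column sums $\pi$. The set $R(\cX)$ is the analogous polytope with margins $(\fu_k/\fu)$ and $(\hat\fu_k/\fu)$. Every point of either polytope is within $O(\epsilon_n)$ of the other. To see this, scale the point by $1-O(\epsilon_n)$, so that its margins lie below the desired ones, and add a nonnegative rank-one matrix with the missing margins.

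For an extreme point $R^*$ of $\cR$, let $\cO(R^*)$ be the set of all $R\in\mathbb R^{K\times K}$ such that $R^*$ is the unique maximizer of $\ip{\Phi(R)}{\cdot}$ on $\cR$. This set is defined by finitely many strict affine inequalities, so it is open and convex.

\begin{lemma}
\label{lem:trap}
Suppose that $R^*\in\cO(R^*)$, and let $\cK\subset\cO(R^*)$ be compact. W.h.p., for every starting point and every way of breaking ties, $R(X_{t_0})\in\cK$ implies that $\sup_{t>t_0}\|R(X_t)-R^*\|=O(\epsilon_n)$.
\end{lemma}

\begin{proof}
We may take $t_0=0$. By enlarging $\cK$, we may also assume that it is convex and contains a ball around $R^*$. By compactness there is $\zeta>0$ such that, for large $n$,
\[
\ip{\Phi_n(R)}{R^*-R'}\ge\zeta\|R^*-R'\|
\]
for all $R\in\cK$ and all extreme points $R'$ of $\cR$. By the triangle inequality, the same holds for all $R'\in\cR$. Choose $Y^*\in\cX$ with $\|R(Y^*)-R^*\|=O(\epsilon_n)$. By \eqref{eq:dir}, whenever $R(X)\in\cK$ and $Y\in\cX$,
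\begin{equation}
\label{eq:sharp}
\frac{\ip{\nabla f(X)}{Y^*-Y}}{d\fu}\ge\zeta\|R(Y)-R^*\|-O(\epsilon_n).
\end{equation}
For $(X,Y)=(X_t,Y_t)$ the left side is nonpositive. Thus $R(X_t)\in\cK$ implies $\|R(Y_t)-R^*\|=O(\epsilon_n)$, and hence $R(Y_t)\in\cK$ and $R(X_{t+1})\in\cK$. By induction, these statements hold for all $t$, with one implied constant.

It remains to bound $\|R(X_1)-R^*\|$, since every later iterate is a convex combination of $X_1$ and the $Y_t$. Either $X_1=Y_0$, or step ii stopped short of $Y_0$. In both cases $\ip{\nabla f(X_1)}{Y_0-X_1}\le0$. Also $\ip{\nabla f(X_1)}{Y^*-Y_0}=O(d\fu\epsilon_n)$ by \eqref{eq:dir}. Adding these and applying \eqref{eq:sharp} with $X=Y=X_1$ completes the proof.
\end{proof}

The final rounding in SGM acts on $P_T$ and not on $X_T$, so it needs a separate argument.

\begin{lemma}
\label{lem:round}
Run SGM as in Definition~\ref{def:sgm}, with $T^3=o(n)$ and $T\epsilon_n\to0$ in probability. If w.h.p.\ $\|R(X_T)-R^*\|=O(\epsilon_n)$ for an extreme point $R^*$ of $\cR$, then $R(X(\widehat Q))\to R^*$ in probability.
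\end{lemma}

\begin{proof}
Write $P_T=\lambda P_0+W$ as a convex combination, with $W=\sum_{t<T}\lambda_tQ_t$. The matrix $R^*$ has a zero entry, while $R(X_0)\to\pi\pi^\top$ has none. So $\lambda=o(1)$, and $\lambda^*:=\max_t\lambda_t\ge1/(2T)$.

Say that a row {\it clashes} if two of $Q_0,\dots,Q_{T-1}$ agree in that row, and let $N$ be the number of such rows. The set of maximizers in step i is invariant under permuting the template vertices within blocks. Given the graph, the seeds and the earlier steps, $Q_t$ therefore has a one in any specified position with probability at most $1/\min_k\hat\fu_k$. It follows that $N=O_P(T^2)$.

Since $\ip{P_0}{\cdot}$ is constant on $\Pi_\fu$, the output maximizes $\ip{W}{\cdot}$, and so $\ip{W}{\widehat Q}\ge\lambda^*\fu$. The entries of $W$ are at most $T\lambda^*$, and they are at most $\lambda^*$ in rows that do not clash. If $\widehat Q$ selects $N'$ entries of $W$ smaller than $\lambda^*/2$, then
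\[
\lambda^*\fu\le\lambda^*\fu+NT\lambda^*-N'\lambda^*/2,
\]
so $N'\le2TN$. All other selected entries are at least $1/(4T)$, whence
\[
R(X(\widehat Q))_{k,\ell}\le 2TN/\fu+4T\,R(X_T)_{k,\ell}.
\]
The right side tends to zero in probability whenever $R^*_{k,\ell}=0$. An extreme point of $\cR$ is the only member of $\cR$ that vanishes wherever it does, so the claim follows by compactness.
\end{proof}

Combining Lemmas~\ref{lem:trap} and~\ref{lem:round} with $R(X_0)\to\pi\pi^\top$, we obtain, for $T$ as in Lemma~\ref{lem:round},
\begin{equation}
\label{eq:criterion}
\pi\pi^\top\in\cO(R^*)\ \text{ and }\ R^*\in\cO(R^*)
\quad\Longrightarrow\quad
R(X(\widehat Q))\to R^*\text{ in probability}.
\end{equation}
By \eqref{eq:ap}, this conclusion gives $\e\AP(\Lsgm)\to0$ if $R^*_{1,1}=0$, and $\e\AP(\Lsgm)\to1$ if $R^*_{1,1}=\pi_1$. With known parameters, every $T\le d^{1/4}$ meets the conditions of Lemma~\ref{lem:round}.

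\subsection{Proofs for Section~\ref{S:below}}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\chi=(1,-1)^\top$. Since $\pi_1\le\pi_2$, the polytope $\cR$ is the segment
\[
R_z=I_\pi-\pi_1(1-z)\chi\chi^\top=I_\pi-\frac{1-z}{\pi_2}\,(I_\pi-\pi\pi^\top),\qquad 0\le z\le1 .
\]
Here $(R_z)_{1,1}=\pi_1z$ and $R_{\pi_1}=\pi\pi^\top$. The sets $\cO(R_0)$ and $\cO(R_1)$ are those on which $\chi^\top\Phi(R)\chi$ is negative and positive, respectively. As $\Lambda^0\chi=\delta$ and $\Theta^0\chi=y$,
\begin{equation}
\label{eq:Gamma}
\Gamma(z):=\chi^\top\Phi(R_z)\chi=a-(1-\rho)(a+h)\frac{1-z}{\pi_2}.
\end{equation}
This is affine in $z$, with $\Gamma(1)=a>0$ and $\Gamma(\pi_1)=\rho a-(1-\rho)h$. If $\rho>\rho^*$, then $\Gamma(\pi_1)>0$, and \eqref{eq:criterion} applies with $R^*=R_1$. If $\rho<\rho^*$, then $\Gamma(\pi_1)<0$. In that case $\Gamma$ is increasing, so $\Gamma(0)<0$, and \eqref{eq:criterion} applies with $R^*=R_0$.
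\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
For two blocks, expanding \eqref{eq:rhostar} gives
\[
(\pi_2-\pi_1)a-h=\pi_1\pi_2(\delta_1+\delta_2)(y_1+y_2)+2\pi_2(\pi_2-\pi_1)\delta_2y_2 .
\]
Both terms are nonnegative, because $\delta_1+\delta_2=\Lambda_{1,1}-\Lambda_{2,2}$ and $y_1+y_2=\Theta_{1,1}-\Theta_{2,2}$ have the same sign. So $h/a\le1-2\pi_1$, which is the claimed upper bound on $\rho^*$. For the lower bound, take
\[
\Theta=\begin{bmatrix}0&-M^2\\-M^2&-M\end{bmatrix}.
\]
As $M\to\infty$, we have $\delta\to(1/2,0)^\top$ and $y/M^2\to(1,-1)^\top$, so $h/a\to1-2\pi_1$. Given $\rho<1/2$, we fix $\pi_1$ small and then $M$ large, so that $\rho<\rho^*$, and apply Theorem~\ref{thm:two}.

For three equal blocks, the extreme points of $\cR$ are the permutation matrices divided by $3$. Let $\Sigma$ be the matrix of the transposition of $1$ and $2$, and let $R^*=\Sigma/3$. For $s>0$, take
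\[
\Theta=\begin{bmatrix}s&-1&-2M\\-1&0&-M\\-2M&-M&-1\end{bmatrix},\quad
\Lambda^\infty=\begin{bmatrix}p&q&0\\q&\frac12&0\\0&0&q\end{bmatrix},\quad
N=\begin{bmatrix}0&0&2\\0&0&1\\2&1&0\end{bmatrix},
\]
where $\logit p=s$ and $\logit q=-1$. As $M\to\infty$, we have $\Lambda\to\Lambda^\infty$ and $\Theta/M\to-N$. Hence
\[
-\frac{\Phi(\pi\pi^\top)}{M}\to\frac\rho3\Lambda^\infty N+\frac{1-\rho}9(\Lambda^\infty\one)(N\one)^\top .
\]
The matrix $\Lambda^\infty N$ is nonnegative and vanishes on the support of $\Sigma$. The vector $\Lambda^\infty\one$ is strictly decreasing and $N\one=(2,1,3)^\top$. By the rearrangement inequality, $\Sigma$ is the unique permutation matrix minimizing the inner product with the second term. Thus $\pi\pi^\top\in\cO(R^*)$ for large $M$.

Next consider $3\Phi(R^*)=\Lambda(\rho I+(1-\rho)\Sigma)\Theta$. As $M\to\infty$, the off-diagonal entries of its third row and column tend to $-\infty$. The other entries converge, since $Me^{-M}\to0$. So for large $M$, only the identity can compete with $\Sigma$. The limit of $\ip{3\Phi(R^*)}{I-\Sigma}$ is continuous in $s$, and at $s=0$ it equals $(1-2q)(2\rho-1)<0$. Fixing $s$ small and then $M$ large gives $R^*\in\cO(R^*)$. Since $R^*_{1,1}=0$, \eqref{eq:criterion} gives $\e\AP(\Lsgm)\to0$.

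In both examples $\Lambda$ is fixed and $\alpha>0$. Taking $m=\omega(\log n)$, which is automatic if $\rho>0$, the assumptions of Theorem~\ref{thm:source} hold. The claims about $\Lml$ and $\Lres$ follow from Proposition~\ref{prop:repair}.i, as $\Delta$ is of order $m$. The claim about $\Lcan$ follows from its optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:starts}]
By \eqref{eq:Gamma}, $\Gamma(z)<0$ exactly when $z<z^*$. So a small closed neighborhood $\cK$ of $\{R_z:0\le z\le z_0\}$ lies in $\cO(R_0)$. For large $n$, it contains $R(X)$ whenever $z(X)\le z_0$. The first claim now follows from Lemma~\ref{lem:trap}.

Since $z$ is linear, it suffices to check each type of starting point. The barycenter has overlap $\fu_1/\fu\to\pi_1$. For a uniformly random permutation, $\fu_1z$ is hypergeometric with mean $\fu_1^2/\fu$, so $z>z_0$ with probability $e^{-\Omega(n)}$, and a union bound applies.

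Up to a constant, the convex objective in iii is
\[
F(P)=\|A_{V,U}P\|_F^2+\|PB_{U,V}\|_F^2-4f(P).
\]
At the barycenter $P_0$, the gradients of the first two terms have the forms $x\one^\top$ and $\one x^\top$. They are therefore orthogonal to differences of doubly stochastic matrices. For a minimizer $P$, convexity gives
\[
0\ge F(P)-F(P_0)\ge-4\ip{\nabla f(P_0)}{P-P_0}.
\]
By \eqref{eq:dir}, this implies $\pi_1\Gamma(\pi_1)\big(z(X(P))-\pi_1\big)\ge-o(1)$. As $\Gamma(\pi_1)<0$, we get $z(X(P))\le\pi_1+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mcmc}]
Fix $z_0\in(\pi_1,z^*)$ and $0<\varepsilon<(z_0-\pi_1)/4$, and condition on the event of Lemma~\ref{lem:grad}. Let $r_t$ be the number of vertices of $U_1$ with label $1$ at time $t$. It changes by at most $1$ in a step.

At a state $X$ with overlap $z=r/\fu_1$, put $g_v=\nabla f(X)_{v,1}-\nabla f(X)_{v,2}$. Moving $w$ into block $1$ and $v$ out of it changes the log-likelihood by $g_w-g_v+O(1)$. By \eqref{eq:l1}, all but $o(n)$ vertices have $g_v=d\,(\Phi(R_z)\chi)_{b(v)}+o(d)$. Apart from a fraction $o(1)$ of all proposals, a proposal that raises $r$ thus changes the log-likelihood by $d(\Gamma(z)+o(1))$, and one that lowers $r$ changes it by $-d(\Gamma(z)+o(1))$. On $[0,z_0]$, $\Gamma$ is negative and bounded away from zero. So for $z\le z_0$, the chain raises $r$ with probability $o(1)$, and lowers it with probability
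\[
\frac{r(\fu_2-\fu_1+r)}{\fu_1\fu_2}-o(1)\ge\frac{\pi_1}{\pi_2}z^2-o(1).
\]
Hence there is $\zeta\in(0,1)$ such that the drift of $r_t$ is at most $-\zeta$ in the band $\varepsilon\le z\le z_0$.

By Azuma's inequality, the probability that the chain is in the band at times $t,\dots,t+\ell-1$ and yet $r_{t+\ell}-r_t>-\zeta\ell/2$ is at most $e^{-\zeta^2\ell/32}$. W.h.p., this happens for no $\ell\ge\varepsilon\fu_1$ and no $t$ during the run. On this event, a visit to the band lasts $O(n)$ steps. Also, the overlap cannot rise by more than $\varepsilon$ during a visit, because that would take more than $\varepsilon\fu_1$ steps. The initial overlap is at most $\pi_1+\varepsilon$ w.h.p., so the overlap falls below $\varepsilon$ within $O(n)$ steps and stays below $3\varepsilon$ thereafter.

Let $\bar x_v$ be the frequency of label $1$ at $v$ after the burn-in. Then $\sum_{v\in U}\bar x_v=\fu_1$ and $\sigma:=\sum_{v\in U_1}\bar x_v\le3\varepsilon\fu_1$. Let $\theta$ be the $\fu_1$th largest frequency, and suppose that $j$ of the first $\fu_1$ nominees lie in $U_1$. Then $j\theta\le\sigma$ and $\fu_1\le\sigma+(\fu_1-j)+\fu\theta$. Together these give $j^2\le2\fu\sigma\le6\varepsilon\fu\fu_1$. Since $\varepsilon$ is arbitrary, \eqref{eq:ap} completes the proof.
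\end{proof}

\subsection{Proofs for Sections~\ref{S:above}--\ref{S:disc}}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Let $\psi(\theta)=\log(1+e^\theta)$ in the dense case and $\psi(\theta)=e^\theta$ in the sparse case, so that $\Lambda^0=\psi'(\Theta^0)$. For $R,R'\in\cR$, define
\[
\mathcal D(R,R')=\sum_{i,j,k,\ell}R_{i,j}R'_{k,\ell}
\Big[\psi(\Theta^0_{j,\ell})-\psi(\Theta^0_{i,k})-\Lambda^0_{i,k}(\Theta^0_{j,\ell}-\Theta^0_{i,k})\Big].
\]
This is symmetric in $R$ and $R'$. By strict convexity, each bracket is nonnegative and vanishes only if $\Theta^0_{j,\ell}=\Theta^0_{i,k}$. As the rows of $\Theta^0$ are distinct, $\mathcal D(I_\pi,R)>0$ unless $R=I_\pi$, in which case it is $0$. Because the margins are fixed, only the term $-\Lambda^0_{i,k}\Theta^0_{j,\ell}$ contributes a nonconstant amount to $\mathcal D$. Therefore
\[
\ip{\Phi(R)}{R'}=\text{const}-\rho\,\mathcal D(I_\pi,R')-(1-\rho)\,\mathcal D(R,R').
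\]
It follows that $I_\pi\in\cO(I_\pi)$, and that
\begin{equation}
\label{eq:key}
\ip{\Phi(R)}{I_\pi-R}=(2\rho-1)\,\mathcal D(I_\pi,R)+(1-\rho)\,\mathcal D(R,R).
\end{equation}
For $\rho>1/2$, this is positive on $\cR\setminus\{I_\pi\}$.

Let $\cK\subset\cO(I_\pi)$ be a closed ball around $I_\pi$. By \eqref{eq:key}, compactness and \eqref{eq:dir}, there is $\zeta>0$ such that $\ip{\nabla f(X_t)}{Y_t-X_t}\ge\zeta d\fu$ whenever $R(X_t)\notin\cK$. Since $G$ has $O(d\fu)$ edges, the range of $f$ on $\cX$ is $O(d\fu)$, and so is its second derivative along any segment of $\cX$ parametrized by $[0,1]$. Each iteration outside $\cK$ therefore increases $f$ by $\Omega(d\fu)$, and the iterates enter $\cK$ within $O(1)$ steps. Lemmas~\ref{lem:trap} and~\ref{lem:round}, with $R^*=I_\pi$, complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
We have $m\to\infty$ and $\hat\fu_k/\fu=m_k/m+O(1/n)=\pi_k+O_P(m^{-1/2})$. Hence $\epsilon_n=O_P(\min(d,m)^{-1/2})$, and $T$ meets the conditions of Lemma~\ref{lem:round}. Given the seed set, each entry of $\widehat\Lambda$ is a binomial proportion, w.h.p.\ based on order $m^2$ trials. Since $m^2\nu_n\to\infty$, we get $\widehat\Lambda/\nu_n\to\Lambda^0$, and so $\logit\widehat\Lambda-\log\nu_n\to\Theta^0$, in probability.

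Lemmas~\ref{lem:grad}--\ref{lem:round} therefore apply, with the same $\Phi$ as before, and give the same limits for $R(X(\widehat Q))$. Finally, the number of vertices of $U_1$ among the first $\fu_1$ nominees differs from $\fu R(X(\widehat Q))_{1,1}$ by at most $|\hat\fu_1-\fu_1|=o_P(n)$, so \eqref{eq:ap} applies as before.
\end{proof}

We now return to an arbitrary block model with known parameters. For $X,Y\in\cX$, define
\begin{align*}
L_S(X)&=\sum_{v\in U}\sum_{w\in S}A_{v,w}\big(\Theta_{b(v),b(w)}-(X\Theta)_{v,b(w)}\big),\\
L_U(X,Y)&=\sum_{v,w\in U}A_{v,w}\big(\Theta_{b(v),b(w)}-(X\Theta Y^\top)_{v,w}\big),\\
D_U(X,Y)&=\sum_{v,w\in U}\sum_{k,\ell}X_{v,k}Y_{w,\ell}\KL(\Lambda_{b(v),b(w)},\Lambda_{k,\ell})\ \ge\ 0,
\end{align*}
where the sums over $v,w\in U$ run over all ordered pairs. By \eqref{eq:fX},
\begin{align}
f(Z)-f(X)&=L_S(X)+\tfrac12L_U(X,X),\label{eq:fL}\\
\ip{\nabla f(X)}{Y-Y'}&=L_S(Y')+L_U(X,Y')-L_S(Y)-L_U(X,Y).\label{eq:gL}
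\end{align}

\begin{lemma}
\label{lem:conc}
Let $0<\eta\le1/10$ and $\Delta\ge12\eta^{-2}(2+c)\log n$. With probability $1-O(n^{-3})$, for all $X,Y\in\cX$,
\begin{align*}
|L_S(X)-D(X)|&\le\eta D(X),\\
|L_U(X,Y)-D_U(X,Y)|&\le\eta\big(D_U(X,Y)+D(X)+D(Y)\big).
\end{align*}
\end{lemma}

\begin{proof}
The functions $L_S$, $L_U$, $D$ and $D_U$ are affine in each argument, so it suffices to treat $X,Y\in\cB$. Put $j=\err(X)+\err(Y)$. The case $j=0$ is trivial, so assume that $j\ge1$.

Let $\psi(\theta)=\log(1+e^\theta)$. If $p$ and $q$ have log-odds $\theta$ and $\theta'$, then
\begin{equation}
\label{eq:bregman}
\KL(p,q)=p(\theta-\theta')-\psi(\theta)+\psi(\theta').
\end{equation}
Since $X$ and $Y$ have the correct block sizes, the $\psi$ terms cancel in $D$ and $D_U$. Thus $\e L_S(X)=D(X)$. Likewise $|\e L_U(X,Y)-D_U(X,Y)|\le cj$, the difference coming from the terms with $v=w$.

To bound the variances, we use $|\psi'''|\le\psi''$ as in \citet{bach}. With $r=|\theta-\theta'|\le c$, Taylor's formula gives
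\[
\KL(p,q)\ge\psi''(\theta)\int_0^r(r-s)e^{-s}\,ds=p(1-p)(r-1+e^{-r})\ge\frac{p(1-p)r^2}{2+c}.
\]
Grouped by unordered pairs, $L_U(X,Y)-\e L_U(X,Y)$ is therefore a sum of independent centered terms, bounded by $2c$ and of total variance at most $2(2+c)D_U(X,Y)$. Put $x=5j\log n$. By Bernstein's inequality, except with probability $2e^{-x}$,
\begin{align*}
|L_U-D_U|&\le2\sqrt{(2+c)D_Ux}+\tfrac43cx+cj\\
&\le\eta D_U+6\eta^{-1}(2+c)j\log n
\ \le\ \eta D_U+\tfrac\eta2\big(D(X)+D(Y)\big).
\end{align*}
The terms of $L_S(X)-D(X)$ are bounded by $c$ and have total variance at most $(2+c)D(X)$. With $j=\err(X)$ and the same failure probability, we get
\[
|L_S-D|\le\sqrt{2(2+c)Dx}+\tfrac23cx\le\tfrac\eta2D+6\eta^{-1}(2+c)j\log n\le\eta D.
\]
There are at most $(2\fu K)^j\le(2n^2)^j$ labelings, or pairs of labelings, with a given $j$. A union bound completes the proof.
\end{proof}

\begin{lemma}
\label{lem:hell}
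If $\fu_k\le m_k$ for all $k$, then $D_U(X,X)\le4(2+c)D(X)$ for all $X\in\cX$.
\end{lemma}

\begin{proof}
Let $H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. For entries $p,q$ of $\Lambda$, the likelihood ratio is at most $e^c$. So the elementary inequalities
\[
(\sqrt t-1)^2\le t\log t-t+1\le\big(2+(\log t)_+\big)(\sqrt t-1)^2
\]
give the standard comparison $H^2\le\KL\le(2+c)H^2$ \citep[see][]{bm}. Since $H$ is a metric,
\[
\KL(\Lambda_{b(v),b(w)},\Lambda_{k,\ell})\le2(2+c)\Big[\KL(\Lambda_{b(v),b(w)},\Lambda_{k,b(w)})+\KL(\Lambda_{k,b(w)},\Lambda_{k,\ell})\Big].
\]
Multiply by $X_{v,k}X_{w,\ell}$ and sum. Using $\sum_\ell X_{w,\ell}=1$ for the first term in brackets and $\sum_vX_{v,k}=\fu_k$ for the second, each sums to $D_U(X,Z)$. This is the expression \eqref{eq:D} for $D(X)$ with $\fu_j$ in place of $m_j$, so it is at most $D(X)$.
\end{proof}

We are now ready to prove Theorem~\ref{thm:exact}.

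\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We work on the event of Lemma~\ref{lem:conc} with $\eta=\varepsilon/10$. Note that $D(X)>0$ for all $X\in\cX\setminus\{Z\}$. Assumption i gives $D_U(X,Z)\le(1-\varepsilon)D(X)$. Hence, for all $X,Y\in\cX$,
\begin{equation}
\label{eq:two}
L_U(X,Z)\le(1-\varepsilon+2\eta)D(X),\qquad L_U(X,Y)\ge-\eta\big(D(X)+D(Y)\big).
\end{equation}

Let $Y$ maximize $\ip{\nabla f(X)}{\cdot}$ on $\cB$. Comparing $Y$ with $Z$ in \eqref{eq:gL} gives $L_S(Y)+L_U(X,Y)\le L_U(X,Z)$. By Lemma~\ref{lem:conc} and \eqref{eq:two}, $(1-2\eta)D(Y)\le(1-\varepsilon+3\eta)D(X)$, and so
\begin{equation}
\label{eq:contract}
D(Y)\le(1-\varepsilon/2)D(X).
\end{equation}
Similarly,
\[
g:=\ip{\nabla f(X)}{Y-X}\ge L_S(X)+L_U(X,X)-L_U(X,Z)\ge(\varepsilon-5\eta)D(X)=\tfrac\varepsilon2D(X).
\]
So no $X\ne Z$ is stationary. By \eqref{eq:fL}, $f(Z)-f(X)\ge(1-2\eta)D(X)$, so $Z$ is the unique maximizer of $f$ on $\cX$, and it is stationary.

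Next we bound the step size. Along the segment from $X\ne Z$ to $Y$,
\[
f(X+s(Y-X))=f(X)+sg-\tfrac12s^2q,\qquad q=L_U(X,X)-2L_U(X,Y)+L_U(Y,Y).
\]
Lemmas~\ref{lem:conc} and~\ref{lem:hell} give $L_U(X,X)\le4.5(2+c)D(X)$, and likewise for $Y$. Together with \eqref{eq:two} and \eqref{eq:contract}, this gives $q\le10(2+c)D(X)$. The line search chooses $s=1$ if $q\le g$, and $s=g/q$ otherwise. In both cases $s\ge\varepsilon/(20(2+c))$. Since $D$ is linear, \eqref{eq:contract} now gives the stated rate.

Every divergence in \eqref{eq:D} is at most $c$, so $D(X_0)\le cn^2$. At $t=\lceil80\varepsilon^{-2}(2+c)\log n\rceil$ we thus have $D(Y_t)\le D(X_t)\le c<\Delta$, which forces $Y_t=Z$. The line search then gives $X_{t+1}=Z$. Suppose that the start is the barycenter. Since $Z$ is an extreme point of $\cX$, it is first reached by a step with $s=1$. The iterate $P_t$ is then a permutation matrix, and it does not move again. So the rounding returns it, and $\AP(\Lsgm)=1$.

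It remains to derive assumption ii from the assumptions of Theorem~\ref{thm:source}. Proposition~12 of \citet{llfp} shows that, for distinct entries $x_1,\dots,x_r$ of $\Lambda$ with $r\ge2$ and $x_{r+1}=x_1$,
\[
\sum_{i=1}^rx_i(\logit x_i-\logit x_{i+1})\ge(r-1)\gamma\kappa\ge r\gamma\kappa/2 .
\]
By \eqref{eq:bregman}, the left side is $\sum_i\KL(x_i,x_{i+1})$. Fix a labeling $\phi\in\cB$ and $j\in[K]$, and draw an arc from the value $\Lambda_{b(v),j}$ to the value $\Lambda_{\phi(v),j}$ for each $v\in U$. Every value has equal in-degree and out-degree, so the arcs that are not loops split into simple cycles. Thus $\sum_v\KL(\Lambda_{b(v),j},\Lambda_{\phi(v),j})$ is at least $\gamma\kappa/2$ times the number of these arcs. Since $\alpha>0$, each mislabeled $v$ gives such an arc for $j=b(v)$. Hence $\Delta\ge\frac12\gamma\kappa\min_km_k$.

As $\alpha\beta\le c$, condition (iv) gives $\gamma\kappa=\Omega(c)$. As $4\gamma\le\kappa\le c$, this forces $\gamma=\Omega(1)$ and $c=\Omega(1)$, so $\gamma\kappa=\Omega(2+c)$. Condition (iii) gives $\min_km_k=\omega(\log n)$, and therefore $\Delta=\omega((2+c)\log n)$.
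\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
For part i, apply Lemma~\ref{lem:conc} with $\eta=1/10$. For every $X\in\cX\setminus\{Z\}$, both $L_S(X)$ and $f(Z)-f(X)$ are at least $0.8D(X)>0$. So $Z$ uniquely maximizes both objectives, and SGM does not move from a permutation matrix inducing $Z$.

For part ii, rescaling the template does not change the iterates, so \eqref{eq:criterion} applies with $\Theta^0$ replaced by $\Lambda^0$. For $R=\pi\pi^\top$ and for $R=I_\pi$, the matrix $\rho I_\pi+(1-\rho)R$ is symmetric and positive definite. Then $\Phi=\Phi(R)$ is the Gram matrix of $K$ distinct vectors, and for $R'\in\cR\setminus\{I_\pi\}$,
\[
\ip{\Phi}{I_\pi-R'}=\frac12\sum_{k,\ell}R'_{k,\ell}\big(\Phi_{k,k}+\Phi_{\ell,\ell}-2\Phi_{k,\ell}\big)>0 .
\]
Hence $\pi\pi^\top$ and $I_\pi$ both lie in $\cO(I_\pi)$.
\end{proof}

\end{document}
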